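\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\m{A}}
\newcommand{\hA}{\hat{\m{A}}}
\newcommand{\hK}{\hat{\m{K}}}
\newcommand{\hG}{\hat{\m{G}}}
\newcommand{\hY}{\hat{\m{Y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\title{Short Proofs for Operator Shifting in Noisy Elliptic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse of an unbiased estimate of a positive definite matrix is too large on
average. Etter and Ying showed that shifting it towards the origin reduces its mean
squared error, bounded the optimal shift and the gain, and constructed two sequences of
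truncated approximations that increase to the optimal shift. We give short,
self-contained proofs of these theorems. The error bounds, in general norms and in the
energy norm, come from one matrix identity. The convergence theorems reduce to
statements about a single positive random variable. The harder of the two then follows
from the Cauchy--Schwarz inequality, applied to a uniform random point on a segment. No
matrix Taylor expansion, moment decay estimate or matrix moment inequality is needed.
\end{abstract}

\noindent\textbf{Key words.} Operator shifting, random matrices, spectral measure,
moment sequences.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A45, 60B20, 65F99.

\section{Introduction}

Suppose that one wants to solve a linear system $\A\m{x}=\m{b}$, where
$\A\in\mathbb{R}^{n\times n}$ is symmetric positive definite, but only a noisy copy
$\hA$ of $\A$ is available. The obvious answer is $\hA^{-1}\m{b}$. Etter and Ying
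\cite{EY} asked whether one can do better on average, and proposed to replace
$\hA^{-1}$ by
\begin{equation}
  \hA^{-1}-\beta\hK ,
\end{equation}
where the shift $\hK$ is built from $\hA^{-1}$ and the shift factor $\beta$ is a real
number. They call this \emph{operator shifting}.

Their central result is that the optimal factor $\beta^*$ is nonnegative, with explicit
bounds on $\beta^*$ and on the error that it removes. They prove this for a class of
general norms and for the energy norm \cite[Theorems 5.1 and 6.1]{EY}. In the energy
norm they also show that two families of truncated expansions, which require no
inversion of the random matrix, increase to $\beta^*$
\cite[Theorems 9.3 and 10.2]{EY}. No single statement is labelled as the main theorem,
and their conclusion names these four. We therefore prove all four, without additional
hypotheses and without citing any of their lemmas. Three observations do the work.

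\begin{enumerate}
\item \textbf{An identity.} The error $\hA^{-1}-\A^{-1}$ is an explicit positive
semidefinite matrix plus a term linear in the noise. Substituting this into one trace
gives both error bounds.
\item \textbf{A random eigenvalue.} In the energy norm, the problem in dimension $n$ is
exactly a problem in dimension one. Convergence is then a matter of summing geometric
series with nonnegative terms.
\item \textbf{A random point on a segment.} The convolution sums in the second
expansion are, up to a factor $k+1$, the moments of another positive random variable.
The ratios that must be compared then have a closed form that is visibly monotone.
\end{enumerate}

The saving is modest for the error bounds, whose original proofs are already short and
whose outline we keep. It is much larger for the convergence theorems, whose original
proofs rest on four lemmas and a long comparison of products of moments. A few printed
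formulas in \cite{EY} need correction, and one printed inequality needs a restriction.
Appendix~\ref{app:printed} lists these points, with counterexamples to the literal
readings.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} fixes
the setting. Section~\ref{sec:error} proves the error bounds.
Section~\ref{sec:trunc} makes the reduction to one dimension and treats the first
expansion, and Section~\ref{sec:base} treats the second.

\section{Related Work}\label{sec:related}

The closest work is \cite{EY}, which takes its motivation from the shrinkage estimator
of James and Stein \cite{JS}. The theorems and the windows below are due to Etter and
Ying. We also retain three of their ideas: completing the square in the error bound,
grouping the first expansion into multiples of $x^{2k-2}(1+x)^2$, and deducing the
monotonicity of a ratio of sums from that of the ratios of its terms.

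Operator shifting was later extended to nonsymmetric matrices \cite{EY2} and to policy
evaluation \cite{TYZ}. The positivity result \cite[Theorem 3.1]{EY2} has a short proof,
but it assumes symmetrically distributed noise, isotropic right-hand sides and the
residual norm, so it does not contain the theorems considered here. We know of no
proofs of those theorems other than the original ones.

Our tools are classical. The inequality $\E[\hA^{-1}]\succeq(\E\hA)^{-1}$ appears in
Groves and Rothenberg \cite{GR}, and our identity \eqref{eq:identity} is the standard
algebraic form of the convexity behind it. Writing traces and quadratic forms of matrix
functions as integrals against a spectral measure is the starting point of the
quadrature methods of Golub and Meurant \cite{GM}. Formula \eqref{eq:segment} is the
first case of the Hermite--Genocchi formula for divided differences \cite{dB}. In
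summability theory it corresponds to writing the Ces\`aro mean as a Hausdorff mean
\cite[Chapter XI]{Hardy}. Our contribution is the use of these tools in the present
problem, in particular formula \eqref{eq:key}. No proof below depends on these
references.

\section{Basic Assumptions and Notation}\label{sec:notation}

All matrices are real and $n\times n$. We write $\m{M}\succeq 0$ or $\m{M}\succ0$ when
$\m{M}$ is symmetric and positive semidefinite or positive definite. We fix
$\A\succ0$ and make the three assumptions of \cite{EY}.
\begin{enumerate}
\item \emph{Positivity}: $\hA\succ0$ almost surely.
\item \emph{No upward bias}: $\E\hA\preceq\A$.
\item \emph{Inverse second moment}: $\E[\hA^{-2}]$ is finite.
\end{enumerate}
Thus $\hA$ is integrable and $\hA^{-1}$ is square integrable. For
$\m{B},\m{R}\succeq0$, put
\[
  \langle\m{X},\m{Y}\rangle_{\m{B},\m{R}}=\tr(\m{X}^T\m{B}\m{Y}\m{R}),\qquad
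  \|\m{X}\|_{\m{B},\m{R}}^2=\langle\m{X},\m{X}\rangle_{\m{B},\m{R}},\qquad
  \err_{\m{B},\m{R}}(\hat{\m{X}})=\E\|\hat{\m{X}}-\A^{-1}\|_{\m{B},\m{R}}^2 .
\]
The bilinear form is symmetric and positive semidefinite. The last quantity is the mean
squared $\m{B}$-norm error of $\hat{\m{X}}\m{b}$ for an independent right-hand side with
$\E[\m{b}\m{b}^T]=\m{R}$. The \emph{energy norm} is the case $\m{B}=\A$.

The optimal shift factor $\beta^*$ is the minimizer of
$\beta\mapsto\err_{\m{B},\m{R}}(\hA^{-1}-\beta\hK)$. To speak of it presupposes that
$\E\|\hK\|_{\m{B},\m{R}}^2>0$, since otherwise this function is constant. In particular
$\m{R}\neq0$.

\section{Error Reduction in Inner Product and Energy Norms}\label{sec:error}

We consider shifts of the form $\hK=\m{C}\hA^{-1}\m{D}$ and write
\[
  \m{P}=\m{C}^T\m{B},\qquad \m{Q}=\m{R}\m{D}^T,\qquad
  \kappa=\E\|\hK\|_{\m{B},\m{R}}^2
        =\E\|\hA^{-1}\|^2_{\m{C}^T\m{B}\m{C},\,\m{D}\m{R}\m{D}^T}.
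\]
Case (a) of the next theorem is \cite[Theorem 5.1]{EY}. Case (b) is
\cite[Theorem 6.1]{EY}, where our $\m{D}$ is called $\m{C}$.

\begin{theorem}\label{thm:error}
Suppose that $\m{Q}\succeq0$, and that either \textup{(a)} $\m{P}=\m{Q}$, or
\textup{(b)} $\m{B}=\A$ and $\m{C}=\m{I}$. Then
\begin{equation}\label{eq:bounds}
  \sqrt{\frac{\err_{\m{B},\m{R}}(\hA^{-1})}{\kappa}}\;\ge\;\beta^*\;\ge\;
  \frac{\err_{\m{P},\m{Q}}(\hA^{-1})}{\kappa}\;\ge\;0 .
\end{equation}
Whenever the unshifted error is nonzero, the relative gain satisfies
\begin{equation}\label{eq:gain}
  \max_{\beta\in\mathbb{R}}
  \frac{\err_{\m{B},\m{R}}(\hA^{-1})-\err_{\m{B},\m{R}}(\hA^{-1}-\beta\hK)}
       {\err_{\m{B},\m{R}}(\hA^{-1})}
  \;\ge\;\frac{\err_{\m{P},\m{Q}}(\hA^{-1})^2}{\kappa\,\err_{\m{B},\m{R}}(\hA^{-1})}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\hG=\hA^{-1}-\A^{-1}$ and $g=\E\langle\hK,\hG\rangle_{\m{B},\m{R}}$. Shifting
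lowers the error by $2\beta g-\beta^2\kappa$, so $\beta^*=g/\kappa$ and the largest gain
is $g^2/\kappa$. The upper bound on $\beta^*$ is the Cauchy--Schwarz inequality. The
other claims follow once we show that $g\ge\E\|\hG\|^2_{\m{P},\m{Q}}$.

Multiplying out gives $\hG\hA\hG=\hA^{-1}-2\A^{-1}+\A^{-1}\hA\A^{-1}$, that is,
\begin{equation}\label{eq:identity}
  \hG=\hG\hA\hG+\A^{-1}(\A-\hA)\A^{-1}.
\end{equation}
Both terms on the right have positive semidefinite mean. The matrix
$\m{W}=\m{Q}\A^{-1}\m{P}$ is also positive semidefinite, being $\m{Q}\A^{-1}\m{Q}$ in
case (a) and $\m{Q}$ in case (b). Since $\hA^{-1}=\hG+\A^{-1}$,
\[
  g=\E\tr(\hA^{-1}\m{P}\hG\m{Q})
   =\E\|\hG\|^2_{\m{P},\m{Q}}+\tr(\m{W}\,\E\hG)
   \ge\E\|\hG\|^2_{\m{P},\m{Q}} .\qedhere
\]
\end{proof}

For the plain shift $\hK=\hA^{-1}$ we have $\m{P}=\m{B}$ and $\m{Q}=\m{R}$. The two
bounds on $\beta^*$ then have the form $\sqrt r$ and $r$, which forces $r\le1$. This
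gives the Frobenius norm and energy norm corollaries of \cite{EY}.

\begin{corollary}\label{cor:plain}
Let $\hK=\hA^{-1}$, and let $\m{B}=\m{R}$ or $\m{B}=\A$. Put
$r=\err_{\m{B},\m{R}}(\hA^{-1})/\E\|\hA^{-1}\|^2_{\m{B},\m{R}}$. Then
$1\ge\sqrt r\ge\beta^*\ge r\ge0$, and the optimal shift removes at least a fraction $r$
of the error.
\end{corollary}

\subsection{Discussion}

Little is left to remove from this proof. Take $\m{B}=\m{R}=\m{I}$ and
$\m{C}=\m{D}=\m{v}\m{v}^T$ with $\m{v}\neq0$. The lower bound in \eqref{eq:bounds} then
says precisely that $(\m{v}^T\A^{-1}\m{v})\,\m{v}^T(\E\hG)\m{v}\ge0$. So any proof of
Theorem~\ref{thm:error} also proves that $\E\hG\succeq0$, and \eqref{eq:identity} does
this with one multiplication.

\section{Truncated Expansions through a Random Eigenvalue}\label{sec:trunc}

From now on $\m{B}=\A$ and $\hK=\hA^{-1}$. Write
\[
  e(\beta)=\err_{\A,\m{R}}\big((1-\beta)\hA^{-1}\big),\qquad
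  \hY=\A^{-1/2}\hA\A^{-1/2},\qquad \m{S}=\A^{-1/2}\m{R}\A^{-1/2}.
\]
Given a base-point $\alpha\A$ and finitely supported windows $\omega^N,\omega_*^N$, the
truncated shift factors of \cite{EY} are
\begin{equation}\label{eq:betaN}
  \beta_N=\frac{\sum_{k\ge0}\omega^N(k)\,m_k}{\sum_{k\ge0}\omega^N_*(k)\,m_k},
  \qquad m_k=\E\tr\big(\m{S}(\m{I}-\hY/\alpha)^k\big).
\end{equation}
The form used for Monte Carlo evaluation is
$m_k=\E[\m{q}^T\A^{-1}(\m{I}-\hA\A^{-1}/\alpha)^k\m{q}]$, where $\m{q}$ is independent
of $\hA$ and $\E[\m{q}\m{q}^T]=\m{R}$. The two forms agree by cyclicity of the trace.
For each of the two families of windows, the claim is that
\begin{equation}\label{eq:goal}
\begin{gathered}
  0\le\beta_1\le\beta_2\le\dots\le\beta^*\le1,\qquad \beta_N\to\beta^*,\\
  e(0)\ge e(\beta_1)\ge e(\beta_2)\ge\dots\ge e(\beta^*).
\end{gathered}
\end{equation}

We first remove the matrices. Rescaling $\m{R}$ does not affect \eqref{eq:goal}, so
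assume that $\tr\m{S}=1$. Draw $\hY$, and then choose one of its eigenvalues, giving
$\lambda$ the probability $\tr(\m{S}\Pi_\lambda)$, where $\Pi_\lambda$ is the orthogonal
projection onto the eigenspace. These numbers are nonnegative and sum to one. The chosen
eigenvalue $t>0$ satisfies
\[
  \E f(t)=\E\tr\big(\m{S}f(\hY)\big)
\]
for every Borel function $f$ that is nonnegative or bounded on the possible eigenvalues.
Our assumptions give $\E t\le1$ and $\E t^{-2}<\infty$. Since
$(1-\beta)\hA^{-1}-\A^{-1}=\A^{-1/2}\big((1-\beta)\hY^{-1}-\m{I}\big)\A^{-1/2}$, we have
\begin{equation}\label{eq:scalar}
  e(\beta)=\E\Big(\frac{1-\beta}{t}-1\Big)^2,\qquad
  1-\beta^*=\frac{\E t^{-1}}{\E t^{-2}},\qquad
  m_k=\E x^k\quad\text{with } x=1-\frac t\alpha .
\end{equation}

The middle formula suggests working with $1-\beta_N$ in place of $\beta_N$. For both
families, this will turn out to be a running average of a decreasing sequence.

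\begin{lemma}\label{lem:average}
Let $k$ run over the integers from $k_0\in\{0,1\}$ upwards. Let $d_k\ge0$ be summable,
with $d_{k_0}>0$, and let $\rho_k\in[0,1]$ be nonincreasing. If
\[
  1-\beta_N=\frac{\sum_{k\le N}\rho_kd_k}{\sum_{k\le N}d_k}\quad(N\ge1),\qquad
  1-\beta^*=\frac{\sum_{k}\rho_kd_k}{\sum_{k}d_k},
\]
then \eqref{eq:goal} holds.
\end{lemma}

The reason is that an average cannot rise when a smaller value joins it. The few lines
of detail are in Appendix~\ref{app:average}.

\subsection{Soft Windowing}

Take $\alpha=1$ and suppose that $\hA\prec2\A$ almost surely, so that $|x|<1$ and
$\E x\ge0$. The soft windows are
\begin{equation}\label{eq:soft}
  \omega^N(k)=\begin{cases}k&k<2N\\ N-\frac12&k=2N\\0&k>2N\end{cases},\qquad
  \omega^N_*(k)=\begin{cases}k+1&k<2N\\ N&k=2N\\0&k>2N\end{cases}.
\end{equation}
For $k\ge1$, let $w_k=\E[x^{2k-2}(1+x)^2]=m_{2k-2}+2m_{2k-1}+m_{2k}$. Then $w_k\ge0$ and
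$w_1\ge1+2\E x\ge1$. Comparing coefficients of each $m_k$, in the numerator and in the
denominator, gives
\[
  1-\beta_N
  =\frac{\sum_{k<2N}m_k+\frac12m_{2N}}{\sum_{k<2N}(k+1)m_k+Nm_{2N}}
  =\frac{\frac12+\frac12\sum_{k=1}^Nw_k}{\sum_{k=1}^Nk\,w_k}.
\]
This is the running average, with weights $d_k=kw_k$, of the decreasing sequence
\[
  \rho_1=\frac12+\frac1{2w_1}\in\Big(\frac12,1\Big],\qquad
  \rho_k=\frac1{2k}\quad(k\ge2).
\]
Series with nonnegative terms may be summed under the expectation, so
\[
  \sum_k d_k=\E\frac{(1+x)^2}{(1-x^2)^2}=\E t^{-2},\qquad
  \sum_k\rho_kd_k=\frac12+\frac12\,\E\frac{(1+x)^2}{1-x^2}=\E t^{-1}.
\]
By \eqref{eq:scalar}, Lemma~\ref{lem:average} applies, and we have proved the following.

\begin{theorem}\label{thm:soft}
Suppose, in addition to the assumptions of Section~\ref{sec:notation}, that
$\hA\prec2\A$ almost surely. Then the factors \eqref{eq:betaN}, with $\alpha=1$ and the
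windows \eqref{eq:soft}, satisfy \eqref{eq:goal}.
\end{theorem}

This contains \cite[Theorem 9.3]{EY}, which assumes that $\hA\prec(2-\varepsilon)\A$ for
a fixed $\varepsilon>0$.

\section{Shifted Base-points through a Random Segment Point}\label{sec:base}

Now let $\alpha\ge1$ and suppose that $\hA\prec\alpha\A$ almost surely. Put
$\eta=1-1/\alpha\in[0,1)$. Then $0<x<1$ and $\E x\ge\eta$. The windows vanish for $k>N$,
and for $k\le N$ they are
\begin{equation}\label{eq:shifted}
  \omega^N(k)=k+1-\sum_{j=k}^N\eta^{j-k},\qquad \omega^N_*(k)=k+1 ,
\end{equation}
with $\eta^0=1$. Exchanging two finite sums gives
\[
  1-\beta_N=\frac{\sum_{k=0}^Nc_k}{\sum_{k=0}^Nd_k},\qquad
  c_k=\sum_{j=0}^k\eta^{k-j}m_j,\qquad d_k=(k+1)m_k>0 .
\]
All terms are again nonnegative, so
\begin{equation}\label{eq:totals}
  \sum_kd_k=\E\frac1{(1-x)^2}=\alpha^2\,\E t^{-2},\qquad
  \sum_kc_k=\frac1{1-\eta}\,\E\frac1{1-x}=\alpha^2\,\E t^{-1}.
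\end{equation}

It remains to show that $\rho_k=c_k/d_k$, which starts at $\rho_0=1$, is nonincreasing.
Let $y=(1-u)\eta+ux$, where $u$ is uniform on $(0,1)$ and independent of $x$. Then
$y>0$, and we write $\mu_k=\E y^k$. Taking expectations in the elementary formula
\begin{equation}\label{eq:segment}
  (k+1)\int_0^1\big((1-u)\eta+ux\big)^k\,du=\sum_{j=0}^k\eta^{k-j}x^j
\end{equation}
shows that $c_k=(k+1)\mu_k$. For $k\ge1$ we have
$m_k=c_k-\eta c_{k-1}=(k+1)\mu_k-k\eta\mu_{k-1}$, and therefore
\begin{equation}\label{eq:key}
  \frac1{\rho_k}=\frac{m_k}{\mu_k}=1+k\Big(1-\eta\,\frac{\mu_{k-1}}{\mu_k}\Big).
\end{equation}
By the Cauchy--Schwarz inequality, $\mu_k^2\le\mu_{k-1}\mu_{k+1}$. So the ratios
$\mu_k/\mu_{k-1}$ are nondecreasing, and the first of them is
$\E y=(\eta+\E x)/2\ge\eta$. Hence the bracket in \eqref{eq:key} is nonnegative and
nondecreasing in $k$, which gives $1=\rho_0\ge\rho_1\ge\rho_2\ge\cdots$. By
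\eqref{eq:scalar} and \eqref{eq:totals}, Lemma~\ref{lem:average} applies. This proves
\cite[Theorem 10.2]{EY}.

\begin{theorem}\label{thm:shifted}
Suppose, in addition to the assumptions of Section~\ref{sec:notation}, that
$\hA\prec\alpha\A$ almost surely, where $\alpha\ge1$. Then the factors
\eqref{eq:betaN}, with the windows \eqref{eq:shifted}, satisfy \eqref{eq:goal}.
\end{theorem}

\section{Conclusion}

The guarantees for elliptic operator shifting follow from the identity
\eqref{eq:identity}, the spectral theorem, the Cauchy--Schwarz inequality and scalar
geometric series. Table~\ref{tab:compare} shows what replaces each part of the original
argument.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\textwidth}|p{0.43\textwidth}|p{0.29\textwidth}}
Step & In \cite{EY} & Here\\ \hline\hline
Error bounds & Matrix Taylor formula with remainder (Lemma 4.1), then a trace
computation for each norm & Identity \eqref{eq:identity} and one trace computation\\
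\hline
Convergence & Spectral splitting and an $o(k^{-2})$ moment bound (Lemma A.1), then mean
square convergence of matrix series (Lemma 9.1) & Geometric series with nonnegative
terms\\ \hline
Monotone ratios, shifted base-point & Matrix moment inequality proved by discretization
(Lemma 10.1), polynomial inequalities, and an expansion of cross products of sums &
Formula \eqref{eq:key} and Cauchy--Schwarz\\ \hline
Ratios of sums & Lemma 9.2 & Same idea (Lemma~\ref{lem:average})
\end{tabular}
\caption{The original proofs and the present ones.}
\label{tab:compare}
\end{table}

The shorter route also closes a gap. Lemma 9.1 of \cite{EY} asserts that bounded
partial sums converge to the inverse square in mean square, which requires a finite
inverse \emph{fourth} moment. This can fail under the standing assumptions: take $n=1$,
$\A=1$, and $\hA$ with density $3s^2$ on $(0,1)$. The proofs above use only the inverse
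second moment. Like the original theorems, they concern exact expectations, and they say
nothing about the bootstrap or accelerated algorithms of \cite{EY}.

\appendix

\section{Proof of the Averaging Lemma}\label{app:average}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The number $1-\beta_N$ is an average of the $\rho_k$ with $k\le N$, so it lies in
$[\rho_{N+1},1]$. The number $1-\beta_{N+1}$ is a convex combination of $1-\beta_N$ and
$\rho_{N+1}$, so it is at most $1-\beta_N$. Thus $\beta_N$ is a nondecreasing sequence in
$[0,1]$, and its limit is $\beta^*$ because both series converge. Finally, $e$ is a
convex quadratic with its minimum at $\beta^*$, so it is nonincreasing on $[0,\beta^*]$.
\end{proof}

\section{Corrections to the Printed Statements}\label{app:printed}

Theorem~\ref{thm:error}(a) is \cite[Theorem 5.1]{EY} unchanged, with the inner product
written as in \cite[(3.2)]{EY2}. Our other statements depart from the printed ones as
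follows. Nothing in this appendix is used in the proofs.

\begin{enumerate}
\item \emph{The bound by one.} Theorem 6.1 of \cite{EY} begins its chain of
inequalities with ``$1\ge$'' for every admissible $\m{D}$. This cannot hold, because
dividing $\m{D}$ by a positive constant multiplies $\beta^*$ by that constant. For
example, let $\A=\m{I}$ and $\hA=s\m{I}$, with $s$ uniform on $\{1/2,3/2\}$. Then
$\beta^*=2/5$ for $\m{D}=\m{I}$, and $\beta^*=2$ for $\m{D}=\m{I}/5$. The bound is
correct for $\m{D}=\m{I}$, by Corollary~\ref{cor:plain}.

\item \emph{A transpose.} The same theorem has $\m{D}^T\m{R}\m{D}$ where $\kappa$
requires $\m{D}\m{R}\m{D}^T$. In the example above, take $n=2$,
$\m{R}=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ and
$\m{D}=\left(\begin{smallmatrix}1&c\\0&0\end{smallmatrix}\right)$. Then $\m{Q}=\m{R}$
and $\beta^*=2/5$ for every $c$, while the printed upper bound tends to zero as
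$c\to\infty$.

\item \emph{The truncated factors.} Definition \eqref{eq:betaN} is the ratio of
generating polynomials that is analysed in the proofs of
\cite[Theorems 9.3 and 10.2]{EY}. The Monte Carlo expressions printed in those theorems
omit a sign $(-1)^k$. Read literally, they give $\beta_1=-3/2$ for the soft windows with
$\hA=\A/2$, and $\beta_1=-2$ for the shifted windows with $\hA=\A$ and $\alpha=3/2$. The
moment expression printed in Theorem 10.2 counts the factor $\alpha^{-k}$ twice, and
gives $\beta_1=-1/13$ in the latter example. Both theorems also print the shift as
$\hA$, although their conclusions concern $\hA^{-1}$. The condition $\alpha\ge1$ comes
from the opening of \cite[Section 10]{EY}.
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{dB}
{\sc C.~de Boor}, {\em Divided differences}, Surveys in Approximation Theory, 1 (2005),
pp.~46--69.

\bibitem{EY}
{\sc P.~A. Etter and L.~Ying}, {\em Operator shifting for noisy elliptic systems},
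arXiv:2010.09656 (2020).

\bibitem{EY2}
{\sc P.~A. Etter and L.~Ying}, {\em Operator shifting for general noisy matrix systems},
arXiv:2104.11294 (2021).

\bibitem{GM}
{\sc G.~H. Golub and G.~Meurant}, {\em Matrices, Moments and Quadrature with
Applications}, Princeton University Press, 2010.

\bibitem{GR}
{\sc T.~Groves and T.~Rothenberg}, {\em A note on the expected value of an inverse
matrix}, Biometrika, 56 (1969), pp.~690--691.

\bibitem{Hardy}
{\sc G.~H. Hardy}, {\em Divergent Series}, Oxford University Press, 1949.

\bibitem{JS}
{\sc W.~James and C.~Stein}, {\em Estimation with quadratic loss}, in Proceedings of the
Fourth Berkeley Symposium on Mathematical Statistics and Probability, vol.~1, 1961,
pp.~361--379.

\bibitem{TYZ}
{\sc X.~Tang, L.~Ying, and Y.~Zhu}, {\em Operator shifting for model-based policy
evaluation}, arXiv:2110.12658 (2021).

\end{thebibliography}
\end{document}
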